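# Periodic versus Poisson observation in ergodic replenishment problems

Claude

*Autonomous unpublished manuscript*

**(Running title: periodic versus Poisson observation)**

**Abstract** Ergodic control under discrete observations is often solved with Poisson observation times, although real schedules are closer to periodic. We determine the direction of the resulting error for systems that are renewed by each replenishment and have a bounded running cost. Two classes are treated. In the first, the running cost is observable and never decreases between replenishments, while the dynamics and the information are arbitrary. In the second, it is a non-increasing function of a stochastically monotone scalar Markov storage that restarts from its highest state. The observation intervals are i.i.d. and independent of the system. If their mean residual life is at most $1/\Lambda$, the optimal cost is at most that under Poisson observation with intensity $\Lambda$. When replenishment is worthwhile, the Poisson-optimal policy itself achieves this bound. If the mean residual life is at least $1/\Lambda$, no policy beats the Poisson value. The first condition is necessary for the guarantee on the Poisson policy, and the second for the lower bound. In particular, periodic observation is never worse than Poisson observation of the same rate in these classes. This fails if the Poisson schedule is replaced by any non-lattice schedule of smaller variance. Under further conditions, we treat sediment storage, state-dependent schedules, and Lévy-driven order-up-to control.

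## 1. Introduction

We ask what the solution of an ergodic control problem with Poisson observations says about a system that is observed in another way. A river manager visits a site from time to time and decides at each visit whether to supply sediment. Yoshioka et al. [1] formulated this task as a long-run control problem and placed the visits at the jumps of a Poisson process. The optimality equation is then a stationary Hamilton–Jacobi–Bellman (HJB) equation, which they solved exactly in one case and numerically in others.

The same simplification, due to Wang [2] and Dupuis and Wang [3], underlies much work on diffusions [4] and Lévy processes [5, 6]. Field surveys, however, are usually planned on a calendar. The gap has been addressed by making the intensity ambiguous [1, Section 4.2] and by using Erlang intervals [7, 8], at the price of a more complicated equation. The limit of infinite intensity has also been analyzed [9]. These results do not tell whether the Poisson value is optimistic or pessimistic at a given rate, or whether the computed policy is safe on a regular schedule.

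Regularity is known to help in several models where the operating rule is fixed. Deterministic arrivals minimize queueing delay [10], and bounds on the mean residual interarrival time give queueing inequalities [11, 12]. In maintenance, renewal opportunities have been studied for block replacement [13]. Deterministic inspection has been reported to be best in a shock model where a unit is replaced when found failed [14]. These are the closest earlier results known to us. They cannot extend to our problem as a monotonicity in variability: we show that an Erlang schedule can be strictly better than the periodic one.

The objective of this paper is to prove that the comparison with the Poisson schedule nevertheless holds. We use the general replacement setting of Aven and Bergman [15] and the monotone Markov setting of Derman [16] and Keilson and Kester [17], both with bounded running costs. **Theorem 1** states that the Poisson schedule is the worst renewal schedule with mean residual waiting time at most $1/\Lambda$, and the best one with mean residual waiting time at least $1/\Lambda$. In the first setting, no Markov property, threshold structure, or aging property is required.

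We borrow three tools. They are the backward equation for Poisson stopping [3, 18], the evaluation of a perturbed system through an unperturbed potential [19], and the comparison of time averages with arrival averages [12]. The new step is to prove that the expected gain from replenishment grows between observations. In the first setting, the potential turns out to be a submartingale. In the second, we find a class of distributions that is preserved by both the dynamics and the decisions.

Section 2 sets up the model and its HJB equation. Section 3 gives the comparison and its sharpness. Section 4 contains applications, and Section 5 concludes. Proofs are collected in **Appendix A**.

## 2. Mathematical model

### 2.1 Stochastic process model

A *system* consists of three objects:

- a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial;
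- a bounded, non-negative, progressively measurable running cost $f=(f_t)_{t\ge0}$;
- a replenishment cost $d\ge0$.

Time is counted from the last replenishment, and each replenishment starts an independent copy of the system. We write $\chi_A$ for an indicator, $\|\cdot\|$ for the supremum norm, and $x^\pm=\max\{\pm x,0\}$.

A *clock* is a distribution $F$ on $(0,\infty)$ with finite mean $m$. Let $T,T_1,T_2,\dots$ be i.i.d. with law $F$ on a second probability space. We work on the product space. The observation times are $\tau_n=T_1+\dots+T_n$, with $\tau_0=0$.

Let $\mathcal G_n$ be generated by $T_j$ and $Z_{\tau_j}$ for $j\le n$ and all progressively measurable $Z$. A *policy* is a $(\mathcal G_n)$-stopping time $N\ge1$ with $\mathbb E N<\infty$. It replenishes at $\tau_N$. For fixed intervals, $\tau_N$ is an $(\mathcal F_t)$-stopping time. Wald's identity gives $\mathbb E\tau_N=m\mathbb EN$. By the renewal–reward theorem, the long-run cost and its optimum are

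$$J_F(N)=\frac{d+\mathbb E\int_0^{\tau_N}f_t\,\mathrm dt}{\mathbb E\tau_N},\qquad H_F=\inf_N J_F(N).\tag{1}$$

The subscript $\Lambda$ denotes the exponential clock with mean $1/\Lambda$. The subscript "per" denotes the periodic clock with the same mean. Let $R_t$ be the time from $t$ to the next observation. We use the standard facts [20] that $\mathbb ER_t=o(t)$, and that $\mathbb ER_t\to\mathbb ET^2/(2m)$ if $F$ is non-lattice with finite variance.

***Remark 1*** Varying the policy from cycle to cycle gains nothing. Force a replenishment at the first observation after a horizon $t$, at an expected extra cost of $o(t)$. Then sum the inequality $d+\mathbb E\int_0^{\tau_N}(f_s-H_F)\mathrm ds\ge0$ over the cycles.

Our main example is the sediment storage of [1]:

$$\mathrm dX_t=-S(X_t)\chi_{\{X_t>0\}}\mathrm dt-\mathrm d\hat L_t,\qquad X_0=y\in(0,1].\tag{2}$$

Here $S\ge0$ is continuous on $[0,1]$, and $L$ is a pure-jump $(\mathcal F_t)$-subordinator with Lévy measure $\nu$, possibly zero. The process $\hat L$ has the truncated jumps $\min\{L_t-L_{t-},X_{t-}\}$. Depletion costs 1 per unit time, and refilling to $y$ costs $c(y-X_t)+d$ with $c\ge0$. The choice $y=1$ is the case $\Xi_1$ of [1]. Set

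$$q(x)=S(x)\chi_{\{x>0\}}+\int\min\{x,z\}\,\nu(\mathrm dz),\qquad f_t=\chi_{\{X_t=0\}}+c\,q(X_t).\tag{3}$$

Since $y-X_t-\int_0^tq(X_s)\mathrm ds$ is a martingale, this problem has the form (1).

### 2.2 Assumptions

The mean residual waiting time of a clock is

$$r_F(a)=\mathbb E[T-a\mid T>a]\quad\text{for } a\ge0 \text{ with }\mathbb P(T>a)>0.\tag{4}$$

***Definition 1***
*A clock is $\Lambda$-prompt if $r_F\le1/\Lambda$ everywhere, and $\Lambda$-tardy if $r_F\ge1/\Lambda$ everywhere.*

For $m=1/\Lambda$, these are the classes "new better than used in expectation" and "new worse than used in expectation" [21]. Periodic, uniform, and Erlang clocks belong to the first. So does a periodic schedule whose visits are canceled independently with a fixed probability. Mixtures of exponential laws and gamma laws with shape at most 1 belong to the second.

We consider two alternative conditions on the system.

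**(I) Irreversible loss.** For some $\theta_0<H_\Lambda$, the paths $t\mapsto\max\{f_t,\theta_0\}$ are non-decreasing. This holds for every $\Lambda$ if $f$ is non-decreasing.

**(M) Monotone Markov storage.** We have $f_t=\varphi(X_t)$ with $\varphi$ non-increasing. The process $X$ is right-continuous and $(\mathcal F_t)$-Markov on a Borel set $D\subset(-\infty,1]$, with $X_0=1\in D$. Its transition function $P_t$ is conservative and jointly measurable, and it maps bounded non-increasing functions to non-increasing functions.

Condition (I) covers $f_t=\chi_{\{t\ge\zeta\}}$ for any stopping time $\zeta$ in any filtration. Condition (M) allows recovery between replenishments. Examples are birth–death chains and one-dimensional diffusions reflected at 1.

Set $\zeta_\theta=\inf\{t:f_t>\theta\}$. The cost that can be approached by replenishing more and more rarely is

$$\bar H=\inf\{\theta:\mathbb E\zeta_\theta=\infty\}\ \text{ under (I)},\qquad \bar H=\lim_{t\to\infty}\mathbb Ef_t\ \text{ under (M)}.\tag{5}$$

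The limit exists because $P_{t+s}\varphi(1)=\mathbb E[P_t\varphi(X_s)]\ge P_t\varphi(1)$. We call replenishment *worthwhile* if $H_\Lambda<\bar H$.

### 2.3 HJB equation

For a real number $\theta$, set $h_t=f_t-\theta$ and

$$v_F(\theta)=\inf_N\mathbb E\int_0^{\tau_N}h_t\,\mathrm dt.\tag{6}$$

By dominated convergence, bounded policies suffice in (6). By (1),

$$H_F\ge\theta\iff v_F(\theta)\ge-d.\tag{7}$$

We call $\theta$ *admissible* in either of two cases:

- the *irreversible case*, where $\max\{f,\theta\}$ is non-decreasing and $\mathbb E\zeta_\theta<\infty$;
- the *Markov case*, where (M) holds and $\theta<\bar H$.

Under (I), every $\theta\in[\theta_0,\bar H)$ is admissible. The HJB equation of the Poisson problem, in integral form, is

$$\Phi_t=\mathbb E\left[\int_t^\infty e^{-\Lambda(s-t)}\left(h_s-\Lambda\Phi_s^-\right)\mathrm ds\,\middle|\,\mathcal F_t\right]\quad\text{a.s. for each }t\ge0.\tag{8}$$

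***Proposition 1***

*(a) Under (I) or (M), $H_F\le\bar H$ for every clock.*

*(b) For admissible $\theta$, equation (8) has a progressively measurable solution $\Phi$ that is bounded above, with $\sup_t\mathbb E|\Phi_t|<\infty$ and $\Phi_0=v_\Lambda(\theta)$. Moreover,*

$$\Phi_t+\int_0^t\left(h_s-\Lambda\Phi_s^+\right)\mathrm ds\quad\text{is a martingale.}\tag{9}$$

*In the Markov case, $\Phi_t=\Phi(X_t)$ for a bounded non-increasing function $\Phi$.*

*(c) Under (I) or (M), if $H_\Lambda<\bar H$, then $v_\Lambda(H_\Lambda)=-d$.*

We always use the solution constructed in **Appendix A.1**. It defines, on any clock, the rule

$$N_\theta=\min\{n\ge1:\Phi_{\tau_n}\ge0\}.\tag{10}$$

If $H_\Lambda<\bar H$, we call $N^*=N_{H_\Lambda}$ the *Poisson policy*.

***Remark 2*** If $f$ is a function of a Markov process, then so is $\Phi$. The Poisson policy then needs only the currently observed state, as required in [1]. For a generator $-\mathcal A$, (9) formally reads $\theta+\mathcal A\Phi+\Lambda\Phi^+-f=0$. For the model (2), this is the HJB equation of [1] after $cx$ and a constant are added to the potential.

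## 3. Comparison of observation schedules

### 3.1 Verification and comparison results

Fix an admissible $\theta$. The quantity $\Phi_t^+$ is the gain from an opportunity to replenish at time $t$. For a policy $N$, and for a function $\phi\ge0$, set

$$\phi_n(s)=\mathbb E\left[\Phi^+_{\tau_n+s}\chi_{\{N>n\}}\right],\qquad Q(\phi)=\Lambda\int_0^\infty\mathbb P(T>s)\phi(s)\,\mathrm ds-\mathbb E\phi(T).\tag{11}$$

The functional $Q$ vanishes for the Poisson clock. The next proposition separates the effect of the clock from that of the decisions.

***Proposition 2***
*For every clock and every bounded policy $N$,*

$$\mathbb E\int_0^{\tau_N}h_t\,\mathrm dt=v_\Lambda(\theta)+\sum_{n\ge0}Q(\phi_n)+\mathbb E\left[\sum_{1\le n<N}\Phi^+_{\tau_n}+\Phi^-_{\tau_N}\right].\tag{12}$$

*If $\phi\ge0$ is non-decreasing and both terms of $Q(\phi)$ are finite, then $Q(\phi)\le0$ for a $\Lambda$-prompt clock and $Q(\phi)\ge0$ for a $\Lambda$-tardy clock.*

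In the Markov case, a *threshold policy* is one of the form $N=\min\{n\ge1:X_{\tau_n}\notin C_n\}$. Each $C_n$ is a deterministic upper set of $D$, that is, a set with a non-decreasing indicator. The following is the key result.

***Proposition 3***
*In the irreversible case, $\Phi$ is a submartingale, and every $\phi_n$ is non-decreasing for every policy. In the Markov case, every $\phi_n$ is non-decreasing for every threshold policy.*

***Proposition 4***
*Let $\theta$ be admissible. If $F$ is $\Lambda$-prompt, then $\mathbb EN_\theta<\infty$ and $\mathbb E\int_0^{\tau_{N_\theta}}h_t\mathrm dt\le v_\Lambda(\theta)$. If $F$ is $\Lambda$-tardy, then $v_F(\theta)\ge v_\Lambda(\theta)$.*

The converse rests on systems that measure $r_F$ at a single age.

***Proposition 5***
*For each $a>0$, there is a family of systems, indexed by large $\ell$, with non-decreasing $f$ and $H_\Lambda<\bar H$, such that $\ell J_F(N^*)\to r_F(a)$ as $\ell\to\infty$. This holds for every clock with $\mathbb P(T>a)>0$ and $\mathbb P(T=a)=0$.*

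These propositions give the main theorem.

***Theorem 1***

*(a) Assume (I) or (M), and let $F$ be $\Lambda$-prompt. Then $H_F\le H_\Lambda$. If replenishment is worthwhile, then $N^*$ is optimal for the Poisson clock and $J_F(N^*)\le H_\Lambda$.*

*(b) Assume (I) or (M), and let $F$ be $\Lambda$-tardy. Then $H_F\ge H_\Lambda$.*

*(c) If $F$ is not $\Lambda$-prompt, then $J_F(N^*)>H_\Lambda$ for some system with non-decreasing $f$. If $F$ is not $\Lambda$-tardy, then $H_F<H_\Lambda$ for some such system.*

In particular, under (I) or (M),

$$H_{\mathrm{per}}\le H_\Lambda .\tag{13}$$

A manager who solves the Poisson HJB equation and applies the resulting policy on a periodic or Erlang schedule of the same rate pays no more than the computed effective Hamiltonian.

### 3.2 Sharpness

The inequality (13) is not an instance of a rule that less variable clocks are better.

***Proposition 6***

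*(a) Let $F$ be non-lattice, with mean $1/\Lambda$ and variance less than $1/\Lambda^2$. Then $H_F<H_{\mathrm{per}}$ for some model (2) with constant $S$, $\nu=0$, and $c=0$.*

*(b) Let $f_t=\chi_{\{t\ge\zeta\}}$ for a stopping time $\zeta$. Every clock with $m\ge1/\Lambda$ satisfies $1-H_F\le2(1-H_\Lambda)$. The factor 2 cannot be reduced, even for the periodic clock.*

Consider gamma clocks with a common mean. By part (a) and **Theorem 1**, the periodic clock is at least as good as the clock of shape $k$ in all systems with non-decreasing $f$ if and only if $k\le1$. The Poisson clock is exactly the borderline.

Part (b) and (13) locate the net benefit $1-H_{\mathrm{per}}$ between $1-H_\Lambda$ and twice that value.

## 4. Applications

### 4.1 Sediment replenishment

We return to (2) and assume that the depletion time has a finite mean. This is automatic if $\nu\ne0$. Write $H_F(y)$ for the optimal cost with fill level $y$, and set $H_F^*=\inf_{0<y\le1}H_F(y)$. The latter optimizes both the timing and the level of replenishment.

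***Theorem 2***

*(a) Let $y=1$. If $c\|q\|<H_\Lambda(1)$, then (I) holds, so Theorem 1(a)–(b) applies. With $\nu_1=\nu([1,\infty))$, a sufficient condition is*

$$c\|q\|<\frac{\nu_1}{\nu_1+\Lambda}.\tag{14}$$

*(b) Suppose that $S$ is non-decreasing and that the solutions of (2) form a strong Markov family. For all $c,d\ge0$, we have $H_F^*\le H_\Lambda^*$ if $F$ is $\Lambda$-prompt, and $H_F^*\ge H_\Lambda^*$ if $F$ is $\Lambda$-tardy.*

The baseline data of [1] are $S(x)=0.1x^{1-\alpha}$, $\nu(\mathrm dz)=0.2z^{-1-\alpha}\mathrm dz$, $c=0.15$, and $\Lambda=0.25$. For $0.2\le\alpha\le0.8$, the left-hand side of (14) is at most $0.2025$ and the right-hand side is at least $0.5$. Part (a) therefore covers these data.

***Remark 3*** The restrictions on $c$ in (a) and on $S$ in (b) cannot simply be dropped. Take $S(x)=2-x$, $\nu=0$, $c=\ln2$, $d=0.01$, and $\Lambda=1$. From level $y$, the storage empties at time $\ln\{2/(2-y)\}\le cy<1$. Thus $H_{\mathrm{per}}(y)=1$ for every $y$. Refilling to 1 at every Poisson time costs $\frac12+(\ln2)^2+0.01<1$.

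### 4.2 Problem with an ambiguous schedule

Floods may themselves delay a survey. In [1, Section 4.2], this possibility is modeled by an opponent who distorts the Poisson intensity. We let the opponent choose the observation times as stopping times of the system. The filtration may include the opponent's own randomization.

***Theorem 3***
*Assume (M) and $H_\Lambda<\bar H$, and let $X$ be strong Markov with non-increasing paths. Let $0=\tau_0<\tau_1<\cdots$ be $(\mathcal F_t)$-stopping times tending to infinity. Suppose that, for every $n$ and every stopping time $\rho$,*

$$\mathbb E[\tau_{n+1}-\rho\mid\mathcal F_\rho]\le1/\Lambda\quad\text{on }\{\tau_n\le\rho<\tau_{n+1}\}.\tag{15}$$

*Then $\sigma=\tau_{N^*}$ has a finite mean, and $d+\mathbb E\int_0^\sigma f_t\mathrm dt\le H_\Lambda\mathbb E\sigma$.*

An independent Poisson clock satisfies (15) once it is included in the filtration. Hence the Poisson policy and the Poisson clock form a saddle point of this game, and its value is $H_\Lambda$.

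### 4.3 Storage driven by a general Lévy process

The method also applies to an ergodic version of the barrier problems in [5, 6]. Let the storage move as a real Lévy process $Y$ with $\mathbb EY_1<0$ and $\mathbb EY_1^2<\infty$. Jumps of both signs are allowed. The running cost $\varphi$ is convex and Lipschitz, and tends to $+\infty$ at $\pm\infty$.

Under the order-up-to policy with level $b$, each observation raises the storage to $b$ if it is lower. Assume $\mathbb ET^2<\infty$. Just after an observation, the stationary storage is $b+M$. Here $M$ has the law of $\sup_{n\ge0}Y_{\tau_n}$, and $\mathbb EM<\infty$ [20, Chapter X]. With $M$, $T$, and $Y$ independent, the stationary cost is

$$J_F(b)=\frac1m\,\mathbb E\int_0^T\varphi(b+M+Y_t)\,\mathrm dt.\tag{16}$$

A proportional supply cost adds the same constant for all $b$ and $F$, so we omit it.

***Theorem 4***
*Under these assumptions, $J_\Lambda$ has a minimizer $b^*$ with the following properties. If $F$ is $\Lambda$-prompt, then $J_F(b^*)\le J_\Lambda(b^*)$. If $F$ is $\Lambda$-tardy, then $J_F(b)\ge J_\Lambda(b^*)$ for every $b$.*

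## 5. Conclusions

Under (I) or (M), the Poisson model bounds the cost of every renewal schedule whose mean residual waiting time lies on one side of $1/\Lambda$. For periodic and Erlang schedules the bound is an upper one. When replenishment is worthwhile, it is achieved without recomputing the policy.

Several questions remain open. We proved that promptness is necessary for the guarantee on $N^*$, but not that it is necessary for $H_F\le H_\Lambda$. Our setting excludes a discharge process that persists across replenishments, as in [7]. Discounted objectives and fixed costs in the model of Section 4.3 are also not covered.

## Appendix A

Except in A.9, the clock is independent of the system. By Fubini's theorem, a statement that holds a.s. at each fixed time also holds a.s. at the observation times.

### A.1 Proof of Proposition 1

**(a)** Under (M), the constant policy $N=k$ costs at most $\bar H+d/(km)$. Let $k\to\infty$.

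Under (I), take $\theta$ with $\mathbb E\zeta_\theta=\infty$, so that $\theta\ge0$. Let $N$ be the smaller of $k$ and the first $n$ with $\tau_n>\zeta_\theta$. Then $\mathbb EN\to\infty$ as $k\to\infty$, and
$$\int_0^{\tau_N}f_t\,\mathrm d t\le\theta\tau_N+\|f\|T_N.$$
For every $a$, we have $\mathbb ET_N\le a+\mathbb EN\,\mathbb E[T\chi_{\{T>a\}}]$. Hence $\mathbb ET_N=o(\mathbb EN)$, and $H_F\le\theta$.

**(b)** Set $\Phi^0=0$ and

$$\Phi^{k+1}_t=\mathbb E\left[\int_t^\infty e^{-\Lambda(s-t)}\left\{h_s-\Lambda(\Phi^k_s)^-\right\}\mathrm ds\,\middle|\,\mathcal F_t\right].\tag{17}$$

Use càdlàg versions or, for a Markov system, the versions given by the transition function. The sequence $(\Phi^k)_{k\ge1}$ decreases and is bounded above by $\|h\|/\Lambda$. Let $\Phi$ be its limit.

For the Poisson clock, (17) gives
$$\Phi^{k+1}_{\tau_n}=\mathbb E\left[\int_{\tau_n}^{\tau_{n+1}}h_t\,\mathrm dt+\min\{\Phi^k_{\tau_{n+1}},0\}\,\middle|\,\mathcal G_n\right].$$
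This is backward induction, so $\Phi_0^k$ is the infimum in (6) over $N\le k$. Thus $\Phi_0=v_\Lambda(\theta)$.

We next bound $\Phi$ from below. In the irreversible case, write $\zeta=\zeta_\theta$. Then $h_s\ge-\|h\|\chi_{\{s\le\zeta\}}$, and
$$\int_t^\infty e^{-\Lambda(s-t)}\left\{\chi_{\{s\le\zeta\}}+\Lambda(\zeta-s)^+\right\}\mathrm ds=(\zeta-t)^+.$$
Induction in (17) yields

$$\Phi_t\ge-\|h\|\,\mathbb E\left[(\zeta-t)^+\mid\mathcal F_t\right].\tag{18}$$

In the Markov case, choose $\theta'\in(\theta,\bar H)$ and $t_0>0$ with $\int_0^{t_0}P_t\varphi(1)\mathrm dt\ge\theta't_0$. By monotonicity, the same inequality holds from every state. For a stopping time $\sigma$ with finite mean, apply it on the blocks $[jt_0,(j+1)t_0]$ with $jt_0<\sigma$. Removing the part after $\sigma$ gives

$$\mathbb E\int_0^\sigma h_t\,\mathrm dt\ge(\theta'-\theta)\mathbb E\sigma-t_0\|f-\theta'\|.\tag{19}$$

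Each $\Phi^k$ is a non-increasing function of the state. Therefore $\Phi(x)\ge\Phi(1)=v_\Lambda(\theta)>-\infty$.

In both cases, monotone convergence gives (8). For $B\in\mathcal F_s$, (8) shows that $t\mapsto\mathbb E[\Phi_t\chi_B]$ is locally absolutely continuous on $[s,\infty)$. Its derivative is
$$\mathbb E[(\Lambda\Phi_t-h_t+\Lambda\Phi_t^-)\chi_B]=\mathbb E[(\Lambda\Phi_t^+-h_t)\chi_B].$$
This proves (9).

**(c)** The function $v_\Lambda$ is concave, being an infimum of affine functions. By (b), it is finite near $H_\Lambda$, and hence continuous there. The claim follows from (7). □

### A.2 Proof of Proposition 2

For fixed intervals, $\tau_N$ takes finitely many values. Optional sampling in (9), followed by integration over the intervals, gives
$$\mathbb E\int_0^{\tau_N}h_t\,\mathrm dt=\Phi_0+\Lambda\,\mathbb E\int_0^{\tau_N}\Phi_t^+\mathrm dt-\mathbb E\Phi_{\tau_N}.$$
The interval $T_{n+1}$ is independent of the system and the earlier intervals. Hence
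$$\mathbb E\int_0^{\tau_N}\Phi_t^+\mathrm dt=\sum_{n\ge0}\int_0^\infty\mathbb P(T>s)\phi_n(s)\,\mathrm ds,\qquad \mathbb E\sum_{n=1}^N\Phi^+_{\tau_n}=\sum_{n\ge0}\mathbb E\phi_n(T).$$
These three identities give (12).

For the second claim, write $\phi=\int_0^\infty\chi_{\{\phi>z\}}\mathrm dz$. Each non-empty level set is a half-line, and
$$Q(\chi_{(a,\infty)})=\Lambda\mathbb E(T-a)^+-\mathbb P(T>a)$$
has the asserted sign. For $a>0$, the closed half-line $[a,\infty)$ follows by letting $a'\uparrow a$. The point $0$ contributes nothing because $T>0$. □

### A.3 Proof of Proposition 3

**Case 1: irreversible case.** We claim that $\Lambda\Phi_t^+\ge h_t$ a.s. for each $t$. This is clear where $h_t\le0$.

On the event $\{h_t>0\}\in\mathcal F_t$, we have $\zeta\le t$ and $h_s\ge h_t$ for all $s\ge t$. By (18), $\Phi_s^-=0$ a.s. on this event for each $s\ge t$. Then (8) gives $\Phi_t\ge h_t/\Lambda$, which proves the claim.

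By (9), $\Phi$ is a submartingale, and so is $\Phi^+$. For fixed $T_1,\dots,T_n$, the event $\{N>n\}$ belongs to $\mathcal F_{\tau_n}$. Thus $\phi_n$ is non-decreasing.

**Case 2: Markov case.** A lower set is the complement of an upper set. Call a finite measure $\mu$ on $D$ *sinking* if $\mu P_s(B)\ge\mu(B)$ for all $s\ge0$ and all lower sets $B$. Equivalently, $\mu P_s\psi\ge\mu\psi$ for all bounded non-increasing $\psi$.

The measure $\delta_1$ is sinking. If $\mu$ is sinking, then so is $\mu P_t$, because $P_t\psi$ is non-increasing and $P_tP_s=P_sP_t$. Mixtures of sinking measures are sinking.

We show that the restriction of a sinking measure $\mu$ to an upper set $C$ is sinking. The defining inequality is equivalent to

$$\int_{B^c}P_s(x,B)\,\mu(\mathrm dx)\ge\int_BP_s(x,B^c)\,\mu(\mathrm dx).\tag{20}$$

The upper sets $C$ and $B^c$ are nested. If $C\subset B^c$, the restriction makes the right-hand side zero. If $B^c\subset C$, it leaves the left-hand side unchanged and cannot increase the right-hand side. So (20) is preserved.

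For a threshold policy, set $\mu_n=\mathbb P(X_{\tau_n}\in\cdot\,,N>n)$. Then $\mu_0=\delta_1$, and $\mu_{n+1}$ is the restriction of $\int\mu_nP_t\,F(\mathrm dt)$ to $C_{n+1}$. Every $\mu_n$ is therefore sinking. Since $P_s\Phi^+$ is non-increasing,
$$\phi_n(s+t)=\mu_nP_t(P_s\Phi^+)\ge\mu_nP_s\Phi^+=\phi_n(s).\qquad\square$$

### A.4 Proof of Proposition 4

Let $F$ be $\Lambda$-prompt, and take $N=\min\{N_\theta,k\}$. In the Markov case this is a threshold policy. **Propositions 2–3** give

$$\mathbb E\int_0^{\tau_N}h_t\,\mathrm dt\le v_\Lambda(\theta)+\mathbb E\left[\Phi^-_{\tau_k}\chi_{\{N_\theta>k\}}\right].\tag{21}$$

In the irreversible case, (18) shows that $N_\theta$ is at most the first $n$ with $\tau_n>\zeta$. That index has a finite mean for every clock, since $\mathbb E\zeta<\infty$ and the renewal function grows linearly. The last term of (21) is at most $\|h\|\mathbb E(\zeta-\tau_k)^+$, which tends to zero.

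In the Markov case, the right-hand side of (21) is bounded in $k$. Then (19) gives $\mathbb EN_\theta<\infty$, so the last term again tends to zero. Letting $k\to\infty$ proves the first claim.

Now let $F$ be $\Lambda$-tardy. In the irreversible case, all terms after $v_\Lambda(\theta)$ in (12) are non-negative for every bounded policy.

In the Markov case, the same is true for bounded threshold policies, and these suffice. Indeed, set $w_0=0$ and
$$w_{j+1}=\int\left\{\int_0^tP_s(\varphi-\theta)\,\mathrm ds+P_t\min\{w_j,0\}\right\}F(\mathrm dt).$$
Every $w_j$ is non-increasing. By backward induction, the threshold policy with $C_n=\{w_{k-n}<0\}$ for $n\le k$ is optimal among all $N\le k$. □

### A.5 Proof of Proposition 5

Let the only information be a fair coin revealed at time $a$. Set $d=0$ and $\beta=2/(\Lambda\ell)$, with $\ell>a$ so large that $\beta<1$. Put $f_t=\chi_{\{t\ge a\}}$ on heads, and $f_t=\beta\chi_{\{t\ge\ell\}}$ on tails.

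Then $\bar H=\beta$. Replenishing at the first Poisson time at which $f>0$ shows that
$$H_\Lambda\le\frac{1+\beta}{\Lambda\ell}<\beta.$$

Take $\theta=H_\Lambda$. The submartingale $\Phi$ starts from $0$ and is deterministic before $a$. Hence it is non-negative there. By (18), it is also non-negative from $a$ onward on heads, and from $\ell$ onward on tails. On tails it is deterministic and non-decreasing on $[a,\infty)$. So there is $b\in[a,\ell]$ such that, on tails, $\Phi<0$ on $[a,b)$ and $\Phi\ge0$ on $(b,\infty)$.

By **Propositions 1(c)** and **4**,
$$H_\Lambda=J_\Lambda(N^*)\ge\frac{e^{-\Lambda a}/(2\Lambda)}{\ell+1/\Lambda}.$$
Thus $\beta/H_\Lambda$ stays bounded as $\ell\to\infty$. For $b<t\le\ell$, equation (8) gives, on tails,
$$0\le\Lambda\Phi_t\le\beta e^{-\Lambda(\ell-t)}-H_\Lambda.$$
It follows that $\ell-b=O(1)$.

Now use $N^*$ with the clock $F$. It equals 1 unless the coin shows tails and $T_1>a$. On that event, $b\le\tau_{N^*}\le\ell+R_\ell$. Since $\mathbb ER_\ell=o(\ell)$,
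$$\mathbb E\tau_{N^*}=\tfrac12\mathbb P(T>a)\ell+o(\ell),\qquad\mathbb E\int_0^{\tau_{N^*}}f_t\,\mathrm dt=\tfrac12\mathbb E(T-a)^++o(1).$$
Dividing gives the claim. □

### A.6 Proof of Theorem 1

**(a)** If $H_\Lambda=\bar H$, use **Proposition 1(a)**. Otherwise, **Propositions 1(c)** and **4** with $\theta=H_\Lambda$ give $J_F(N^*)\le H_\Lambda$. The Poisson clock is $\Lambda$-prompt, so $N^*$ is optimal for it.

**(b)** Every $\theta$ slightly below $H_\Lambda$ is admissible. By **Proposition 4** and (7), $v_F(\theta)\ge v_\Lambda(\theta)\ge-d$. Hence $H_F\ge\theta$, and we let $\theta\uparrow H_\Lambda$.

**(c)** The function $r_F$ is right-continuous. If it lies strictly above or below $1/\Lambda$ somewhere, it does so at some $a>0$ that is not an atom of $F$. **Proposition 5** gives $\ell J_F(N^*)\to r_F(a)$ and $\ell H_\Lambda\to1/\Lambda$. Both claims follow, using $H_F\le J_F(N^*)$ for the second. □

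### A.7 Proof of Proposition 6

Rescale time so that $\Lambda=1$. For $f_t=\chi_{\{t\ge\zeta\}}$, we have

$$1-J_F(N)=\frac{\mathbb E\min\{\tau_N,\zeta\}-d}{\mathbb E\tau_N}.\tag{22}$$

**(a)** Choose $0<\delta<\varepsilon<1-\mathbb ET^2/2$. For an integer $n$, take $y=1$, $S=1/(n+\varepsilon)$, and $d=n+\varepsilon-\delta$. The depletion time is $\zeta=n+\varepsilon$.

For the periodic clock, replenishment at a time $j\le n$ makes (22) negative. Hence $1-H_{\mathrm{per}}=\delta/(n+1)$. On the other hand, $1-H_F\ge\delta/(\zeta+\mathbb ER_\zeta)$. This is larger for large $n$, because $\mathbb ER_\zeta\to\mathbb ET^2/2$.

**(b)** Let $\sigma=\tau_N$ for a policy of the clock $F$, so that $\mathbb E\sigma\ge1$. Let $\sigma'$ be the first point after $\sigma$ of an independent Poisson clock. For almost every fixed sequence of $F$-intervals, $\sigma'$ defines a policy for that Poisson clock. Since $H_\Lambda\le1$,
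$$\mathbb E\min\{\sigma,\zeta\}-d\le\mathbb E\min\{\sigma',\zeta\}-d\le(1-H_\Lambda)(\mathbb E\sigma+1)\le2(1-H_\Lambda)\mathbb E\sigma.$$

For sharpness, take $\zeta=1$, $d=1-\delta$, and the trivial filtration. Then $1-H_{\mathrm{per}}=\delta$ and $H_\Lambda<1$. The potential is deterministic and non-decreasing, so $N^*$ replenishes at the first observation after some $b\le1$. With $T$ exponential,
$$0<1-H_\Lambda=\frac{\delta-\mathbb E(1-b-T)^+}{b+1}.$$
This forces $b\to1$ as $\delta\to0$. Therefore $1-H_\Lambda\le\{1/2+o(1)\}\delta$. □

### A.8 Proof of Theorem 2

**(a)** The state $0$ is absorbing. By (3), $\max\{f,c\|q\|\}$ is non-decreasing, which gives (I).

A jump of $L$ of size at least 1 empties the storage. Given $\mathcal G_n$, the expected depleted time before the next Poisson observation is thus at least $\nu_1/\{\Lambda(\nu_1+\Lambda)\}$. Summing over $n<N$ gives $H_\Lambda(1)\ge\nu_1/(\nu_1+\Lambda)$.

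**(b)** Constant policies show that $H_F^*\le1$ for every clock. Fix $\theta\in[0,1)$. The function $q$ is non-decreasing, and continuous on $(0,1]$. So $B=\{x:cq(x)\le\theta\}$ is a closed interval containing $0$, and $X$ never leaves it. Set
$$\tilde f_t=\chi_{\{X_t=0\}}+\min\{cq(X_t),\theta\}.$$
Then $\tilde f\le f$, with equality on $B$. From every initial level, $\theta$ is admissible for $\tilde f$.

Let $v_F(\theta,y)$ and $\tilde v_F(\theta,y)$ be the values (6) for $f$ and $\tilde f$ from level $y$. Put $\underline v=\min\{0,\inf_{y\in B}v_\Lambda(\theta,y)\}$. We claim that

$$\tilde v_\Lambda(\theta,y)\ge\underline v\quad\text{for all }y.\tag{23}$$

Let $\rho$ be the entrance time of $B$. Before $\rho$, we have $\tilde f=\theta$. By the strong Markov property, the iterates (17) for $\tilde f$ satisfy
$$\tilde\Phi^{k+1}(y)=\mathbb E^y\left[\int_0^\rho\Lambda e^{-\Lambda t}\min\{\tilde\Phi^k(X_t),0\}\,\mathrm dt+e^{-\Lambda\rho}\tilde\Phi^{k+1}(X_\rho)\right].$$
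On $B$, we have $\tilde\Phi^{k+1}\ge v_\Lambda(\theta,\cdot)\ge\underline v$. Induction gives $\tilde\Phi^k\ge\underline v$ everywhere, which proves (23).

Let $F$ be $\Lambda$-prompt and $H_\Lambda^*<\theta<1$. By (7) and (23), $\underline v<-d$. Since $v_\Lambda(\theta,0)>0$, some positive $y\in B$ has $v_\Lambda(\theta,y)<-d$. **Proposition 4** gives $v_F(\theta,y)<-d$, so $H_F^*<\theta$.

Let $F$ be $\Lambda$-tardy and $0\le\theta<H_\Lambda^*$. Then $\underline v\ge-d$. By **Proposition 4** and (23), $v_F\ge\tilde v_F\ge\tilde v_\Lambda\ge-d$ at every level. Hence $H_F^*\ge\theta$.

In each case, let $\theta\to H_\Lambda^*$. If no such $\theta$ exists, the claim follows from $0\le H_F^*\le1$. □

### A.9 Proof of Theorem 3

Take $\theta=H_\Lambda$ and $N=\min\{N^*,k\}$. By (15), $\mathbb E\tau_k\le k/\Lambda$. The process $g_t=\Phi^+(X_t)$ has non-decreasing paths.

For fixed $n$ and $z>0$, set $\rho_z=\inf\{t\ge\tau_n:g_t>z\}$. Then
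$$\int_{\tau_n}^{\tau_{n+1}}g_t\,\mathrm dt=\int_0^\infty(\tau_{n+1}-\rho_z)^+\mathrm dz.$$
Moreover, $\rho_z<\tau_{n+1}$ implies $g_{\tau_{n+1}}>z$. Applying (15) at $\rho_z$ gives
$$\Lambda\,\mathbb E\left[\chi_{\{N>n\}}\int_{\tau_n}^{\tau_{n+1}}g_t\,\mathrm dt\right]\le\mathbb E\left[\chi_{\{N>n\}}g_{\tau_{n+1}}\right].$$
Since $g_{\tau_n}=0$ for $1\le n<N$, summation yields $\Lambda\mathbb E\int_0^{\tau_N}g_t\mathrm dt\le\mathbb Eg_{\tau_N}$.

By (8), $\Phi$ is the resolvent of a bounded function. Dynkin's formula for the strong Markov process therefore allows us to stop (9) at $\tau_N$. This gives (21) for the present schedule.

By (19), $\mathbb E\tau_N$ is bounded in $k$. Since $\tau_k\to\infty$, we obtain $N^*<\infty$ a.s. and $\mathbb E\sigma<\infty$. Let $k\to\infty$ in (21) and use $v_\Lambda(H_\Lambda)=-d$. □

### A.10 Proof of Theorem 4

Write $P_t\psi(x)=\mathbb E\psi(x+Y_t)$ and $U=\int_0^\infty e^{-\Lambda t}P_t\,\mathrm dt$. The right derivative $\varphi'$ is bounded and non-decreasing. It is negative near $-\infty$ and positive near $+\infty$.

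**Step 1: the potential.** Set $G=\int_0^\infty P_t(\varphi')^+\mathrm dt$ and $\gamma=-\mathbb EY_1$. The integral $\int_0^\infty\mathbb P(Y_t>-\gamma t/2)\mathrm dt$ is finite. At integer times, summability follows from the Hsu–Robbins theorem [22], which says that sample means with finite variance converge completely. Intermediate times are covered by $\mathbb E\sup_{s\le1}|Y_s|<\infty$. Consequently, $G(x)\le C(1+x^+)$ for a constant $C$, and $G(x)\to0$ as $x\to-\infty$.

Set $w_0=0$ and $w_{k+1}=U(\varphi'+\Lambda w_k^+)$. These functions are non-decreasing in $x$, and in $k$ for $k\ge1$. They are at most $G$, because $G=U\{(\varphi')^++\Lambda G\}$. Their limit satisfies

$$w=U(\varphi'+\Lambda w^+),\qquad U\varphi'\le w\le U\varphi'+G.\tag{24}$$

Hence there is $b^*$ with $w\le0$ to its left and $w\ge0$ to its right. Define
$$u(x)=\int_{b^*}^xw(z)\,\mathrm dz,\qquad g(x)=u(\min\{x,b^*\}).$$
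The function $g$ is non-negative, convex, non-increasing, and Lipschitz. The function
$$u(x)-g(x)=u(\max\{x,b^*\})=\min_{z\ge x}u(z)$$
has derivative $w^+$ almost everywhere.

Integrating the equation in (24) with respect to $x$ gives $u=U\{\varphi-H+\Lambda(u-g)\}$ for a constant $H$. As in the derivation of (9),

$$P_tu-u=\int_0^tP_s(H-\varphi+\Lambda g)\,\mathrm ds.\tag{25}$$

**Step 2: comparison.** For a level $b$, put $Z=b+M$ and $Z'=\max\{Z+Y_T,b\}$. These variables have the same law. The difference $u(Z')-u(Z)$ is integrable, being bounded in absolute value by a multiple of $(1+M+|Y_T|)|Y_T|$. Replacing $u$ by $\min\{u,k\}$ and using dominated convergence shows that its mean is zero.

Set $\phi(s)=\mathbb Eg(Z+Y_s)$. Since $u(\max\{x,b\})\ge u(x)-g(x)$,
$$\mathbb E[u(Z+Y_T)-u(Z)]=\mathbb E[u(Z+Y_T)-u(Z')]\le\mathbb E\phi(T),$$
with equality for $b=b^*$. Together with (25), this gives

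$$m\{J_F(b)-H\}\ge Q(\phi),\quad\text{with equality for }b=b^*.\tag{26}$$

Both terms of $Q(\phi)$ are finite, since $\phi$ grows at most linearly and $\mathbb ET^2<\infty$. By Jensen's inequality, $P_tg(x)\ge g(x-\gamma t)\ge g(x)$. Thus $\phi$ is non-decreasing.

For the Poisson clock, $Q=0$, so (26) gives $H=J_\Lambda(b^*)=\min_bJ_\Lambda(b)$. For prompt and tardy clocks, the claims follow from (26) and the sign statement in **Proposition 2**. □
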